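# The Final Consensus Value of Linear Multi-Agent Systems with Switching Directed Topologies: A Dichotomy for Irreducible Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks on which trajectories identical linear agents can agree when their directed topology switches. The agents are not asymptotically stable and use the usual static gain obtained from a linear matrix inequality. Under an irreducibility condition, which for a single input means controllability and observability, a dichotomy is proved. If the coupled agents preserve a cone ordering, then one coordinate of the final value obeys a bound that is independent of the network. Otherwise, for every sufficiently large group, there is a finite set of weighted spanning trees, each synchronizing on its own, such that finitely many switches lead from any non-consensus state to any prescribed open-loop trajectory. No dwell time is imposed on these switches. For a single input, three agents suffice, and the sign of one impulse response decides between the two cases. A local counterpart is proved for prescribed topologies and dwell times.

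## I. INTRODUCTION

A consensus protocol raises two questions: whether the agents agree, and what they agree on. For first-order agents, the common value lies in the convex hull of the initial states however the topology switches [1], and it is their average if all topologies are balanced [2]. Its dependence on random switching is studied in [3]. General linear agents on a fixed directed graph converge to a convex combination of their open-loop trajectories [4]. This remains true under switching if the coupling acts as the identity on the state [5].

Wen and Ugrinovskii [6] gave dwell-time conditions for consensus of stabilizable agents whose spanning trees may have different roots, so that leadership can pass between agents. They remarked that predicting the final state may then be impossible [6, Remark 6]. Later work has weakened the conditions for consensus, allowing arbitrary switching [7], jointly connected graphs with unstable agents [8], [9], and topologies that are disconnected at all times [10]. In those settings the graphs are undirected or the leader is fixed, so the final trajectory is known in advance. We know of no description of the possible final trajectories in the setting of [6].

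This paper gives such a description for the protocol of [6], under an irreducibility assumption. The answer depends on whether the coupled agents form a monotone system. If they do not, switching among suitable spanning trees can assign the final trajectory of a large enough group arbitrarily, although every edge is attractive and stronger than any prescribed level. This case includes the double integrator and the harmonic oscillator with every gain of the design. If they do, the coordinate along the dominant eigenvalue is protected, and no other coordinate is. The steering signals may switch fast and use large weights. For single-input agents with prescribed topologies and dwell time, we show that the final value is either independent of the switching or, for almost all initial states, ranges over a set with interior points.

Edge weights have been used as controls for first-order agents in [11], where they may have either sign. Here they are nonnegative. For general bilinear systems, the absence of an invariant cone does not imply controllability [12], so the network structure is essential. The proof first amplifies the disagreement until the group surrounds the target, then places one agent on the target and makes it the root. The invariant set in Lemma 9 adapts the idea of an extremal norm [13]. The cone used for single-input agents comes from positive realization theory [14].

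Section II formulates the problem. Section III states and proves the results, Section IV gives an example, and Section V concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $U$ is its closed unit ball, $\mathbf 1$ is the vector of ones, and $\otimes$ is the Kronecker product. The letter $C$ denotes constants that may change from line to line.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

A topology on $\{1,\dots,N\}$ is given by weights $a_{ij}\ge0$. If $a_{ij}>0$, there is an edge $j\to i$, and $i$ *listens to* $j$. The Laplacian $L$ has entries $l_{ij}=-a_{ij}$ for $i\ne j$ and zero row sums. If the graph contains a directed spanning tree, there is a unique $r$ with $r^TL=0$ and $r^T\mathbf 1=1$. If the graph is itself such a tree, then $r$ is the indicator of the root, and the nonzero eigenvalues of $L$ are the edge weights.

A cone is *proper* if it is closed and convex, has interior points, and contains no line. We use the Lie product formula and the following facts.

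**Lemma 1.**

(a) [15] If $e^{At}$ maps a proper cone into itself for all $t\ge0$, then the largest real part of the eigenvalues of $A$ is an eigenvalue, with an eigenvector in the cone.

(b) [16] Let $D$ be diagonalizable with nonnegative real eigenvalues, and let $Q$ project onto its kernel along its range. Then $e^{(M-\omega D)t}\to e^{QMt}Q$ as $\omega\to\infty$, for every $M$ and $t>0$.

(c) [17, Theorem 18.8] A compact convex set with interior points is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique.

### B. Problem formulation

Consider the agents and protocol
$$\dot x_i=Ax_i+Bu_i,\qquad u_i=\alpha K\sum_j a_{ij}(t)(x_j-x_i),$$
where $x_i\in\mathbf R^n$, $u_i\in\mathbf R^m$ and $\alpha>0$. With $F=\alpha BK$, the closed loop is
$$\dot x=\big(I_N\otimes A-L(t)\otimes F\big)x. \tag{1}$$
Write $d(x)=\max_{i,j}\|x_i-x_j\|$. Let $\gamma$ be the largest real part of the eigenvalues of $A$, and call the eigenvalues with this real part *dominant*. Let $E_+$ be the spectral subspace of $A$ for the closed right half-plane, with spectral projection $\Pi_+$.

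**Assumption 1.** $\gamma\ge0$ and, as in [6], $K=\frac12B^TP^{-1}$, where $P>0$ and $\beta>0$ satisfy
$$AP+PA^T-BB^T+\beta P<0. \tag{2}$$

By (2), $A-\lambda F$ is Hurwitz whenever $\operatorname{Re}\lambda\ge1/\alpha$. Call a topology *admissible* if it contains a spanning tree and its nonzero Laplacian eigenvalues have real parts above $2/\alpha$. These are the requirements of [6] on each topology. Fix any $c>2/\alpha$. A *strong tree* is a directed spanning tree with all weights at least $c$. Every strong tree is admissible.

**Definition 1.** A solution of (1) has *final value* $\xi\in E_+$ if $x_i(t)-e^{At}\xi\to0$ for every $i$.

The final value is unique when it exists. Call a switching signal *finite* if it has finitely many switches. If its last topology is admissible, with left null vector $r$, then consensus is reached exponentially, and
$$\xi=e^{-At}\Pi_+\sum_i r_ix_i(t) \tag{3}$$
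for every $t$ after the last switch.

The matrix $F$ is similar to a nonzero positive semidefinite matrix. We use coordinates in which
$$x_i=\begin{pmatrix}y_i\\ z_i\end{pmatrix},\qquad F=\begin{pmatrix}F_1&0\\0&0\end{pmatrix},\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},$$
with $F_1$ diagonal and positive definite. Let $\Pi_\mu$ be the spectral projection of $F$ for its eigenvalue $\mu\geq 0$.

**Assumption 2.** The matrices $F(t)=e^{-At}Fe^{At}$, $t\ge0$, have no common invariant subspace other than $\{0\}$ and $\mathbf R^n$.

**Remark 1.** Assumption 2 excludes nontrivial subspaces invariant under both $A$ and $F$. Hence $(A,B)$ is controllable and $(A,K)$ is observable. For $m=1$ the converse holds, since $F(t)h=\alpha(Ke^{At}h)e^{-At}B$. In particular, Assumption 2 follows from Assumption 1 if $m=1$ and $E_+=\mathbf R^n$. Some such condition is needed: for $F=I$, the final value always lies in the convex hull of the vectors $\Pi_+x_i(0)$.

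**Definition 2.** The pair $(A,F)$ is *monotone* if some proper cone $\mathcal C$ is mapped into itself by every $e^{At}$, $t\ge0$, and every $\Pi_\mu$.

In that case (1) preserves the order defined by $\mathcal C^N$ for all topologies.

## III. MAIN RESULTS

### A. The Attainable Final Values

For $m=1$, put $g(t)=A_{12}e^{A_{22}t}A_{21}$, with $g=0$ if $n=1$. Its Laplace transform can be read from
$$\frac{KB}{K(sI-A)^{-1}B}=s-A_{11}-\hat g(s). \tag{4}$$

**Theorem 1.** Let Assumptions 1 and 2 hold. There is an integer $N_0$, depending only on $(A,F)$ and equal to $3$ when $m=1$, such that the following hold.

(i) Suppose $(A,F)$ is not monotone and $N\ge N_0$. Then there are a finite set $\widehat{\mathcal G}$ of strong trees and a constant $C$ with the following property. For every $x(0)$ with $d(x(0))>0$ and every $\xi\in E_+$, some signal over $\widehat{\mathcal G}$ with at most
$$C\ln\left(2+\frac{\|\xi-x_1(0)\|}{d(x(0))}\right)$$
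switches has final value exactly $\xi$.

(ii) Suppose $(A,F)$ is monotone. Then $\gamma$ is a simple eigenvalue and the only dominant one. Let $w$ be a unit left eigenvector for it. There is a constant $\kappa$, independent of $N$, the topologies and the switching, such that every final value satisfies
$$|w^T(\xi-x_j(0))|\le\kappa\, d(x(0)),\qquad j=1,\dots,N. \tag{5}$$
Conversely, if $N\ge N_0$, every $\xi\in E_+$ with
$$\min_i w^Tx_i(0)<w^T\xi<\max_i w^Tx_i(0) \tag{6}$$
is the final value of a finite signal of strong trees, whose weights may depend on $\xi$ and $x(0)$.

(iii) If $m=1$, then $(A,F)$ is monotone if and only if $g(t)\ge0$ for all $t\ge0$.

The next statement is an immediate consequence.

**Corollary 1.** Under Assumptions 1 and 2, case (i) occurs whenever $A$ has a nonreal or multiple dominant eigenvalue. A bound $\|\xi-\Pi_+x_1(0)\|\le C d(x(0))$, valid for all groups and all finite signals of strong trees, exists if and only if $(A,F)$ is monotone and $\dim E_+=1$.

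**Remark 2.** The number three in case (i) cannot be lowered. For two agents, $(x_1-x_2)^TP^{-1}(x_1-x_2)$ decays exponentially under all admissible topologies. A finite set of them therefore produces a bounded set of final values from each initial state. For the same reason, the signals in (i) cannot all satisfy the dwell-time condition of [6, Corollary 1].

A long *mean* time between switches gives no such protection.

**Corollary 2.** In case (i), let a Markov chain switch over $\widehat{\mathcal G}$, with all initial probabilities and transition rates positive. If the rates are small enough, a final value exists almost surely. If $d(x(0))>0$, the support of its law is all of $E_+$.

For prescribed topologies and dwell times there is a local result. Its first part is the analogue of a criterion in [3].

**Theorem 2.** Let Assumption 1 hold. Fix a finite set of admissible topologies and $0<\tau_0<\tau_1$. Consider the finite signals whose bounded intervals of constancy have lengths in $(\tau_0,\tau_1)$.

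(i) The final value is independent of the signal for every $x(0)$ if and only if all the topologies have the same vector $r$.

(ii) If they do not, and $m=1$, then for every $x(0)$ outside a hyperplane the set of final values has interior points in $E_+$.

Assumptions 1 and 2 are in force in Lemmas 2–9. We often scale a solution of (1), or subtract one open-loop trajectory from all agents. Both operations give another solution with the same weights. In particular, *it suffices to steer to $\xi=0$.*

A solution with arbitrary bounded, piecewise continuous, nonnegative weights is called a *relaxed trajectory*. No connectivity is required of it. An agent is *free* if it listens to nobody. An agent *follows* a convex combination $p=\sum_j\theta_jx_j$ of free agents if it uses the weights $c\theta_j$. Its deviation from $p$ is then governed by the Hurwitz matrix $A-cF$.

### B. Monotone Agents

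A *box* is a compact convex set $\mathcal B=-\mathcal B$, with interior points, such that $\mathcal B=\sum_\mu\Pi_\mu\mathcal B$.

**Lemma 2.** Let the box $\mathcal B$ be invariant under $e^{(A-sI)t}$, $t\ge0$. If all agents of a relaxed trajectory start in $\mathcal B$, then $e^{-st}x_i(t)\in\mathcal B$ for all $i$ and $t$. In particular, the transition matrices of (1) are bounded on bounded time intervals, uniformly in the weights.

*Proof.* We have $e^{-tL\otimes F}=\sum_\mu e^{-t\mu L}\otimes\Pi_\mu$, and each $e^{-t\mu L}$ is stochastic. So this matrix preserves $\mathcal B^N$. The Lie product formula gives the first claim for constant weights, and approximation gives it in general. The second follows because any box is invariant when $s$ is large. ∎

**Lemma 3.** The pair $(A,F)$ is monotone if and only if some box is invariant under $e^{(A-\gamma I)t}$, $t\ge0$. In that case $\gamma$ is a simple eigenvalue and the only dominant one.

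*Proof.* Given $\mathcal C$, take an eigenvector $v\in\mathcal C$ from Lemma 1(a), and put $\mathcal B=(v-\mathcal C)\cap(\mathcal C-v)$. This set is compact, convex, symmetric and invariant. It is the sum of its projections $\Pi_\mu\mathcal B$, because $\mathcal C$ has that property. Its span contains $v$ and is invariant under $A$ and $F$, so it is $\mathbf R^n$. Thus $\mathcal B$ is a box.

Conversely, let $\mathcal B$ be an invariant box. The dominant eigenvalues are then semisimple. Take $v\in\partial\mathcal B$ in the real line or plane of a dominant eigenvector. The orbit $v(t)=e^{(A-\gamma I)t}v$ is constant or periodic. The norm with unit ball $\mathcal B$ does not increase along it, so it stays in $\partial\mathcal B$.

Let $\mathcal C(t)$ be the closed cone generated by $\mathcal B-v(t)$, and let $V(t)=\mathcal C(t)\cap-\mathcal C(t)$. Both are invariant under every $\Pi_\mu$, and $V(t)\ne\mathbf R^n$. Moreover, $e^{At}\mathcal C(s)\subset\mathcal C(s+t)$. Hence $\dim V(t)$ is nondecreasing and periodic, which gives $V(t)=e^{At}V(0)$. Therefore $V(0)$ is invariant under every $F(t)$, and $V(0)=\{0\}$.

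Since $\dot v(0)\in V(0)$, the orbit is constant and the eigenvalue is real. The cone $\mathcal C(0)$ now satisfies Definition 2. Finally, suppose the eigenspace contained a plane. We could choose $v$ where the section of $\mathcal B$ by that plane has a tangent line. This line would lie in $V(0)$, a contradiction. ∎

### C. From Relaxed Trajectories to Strong Trees

Write $x\to_t x'$ if $(x,t,x')$ is a limit of triples (initial state, elapsed time, terminal state) produced by finite signals of strong trees. This relation is closed. By Lemma 2, the initial state can be held fixed in the approximation, and the relation is transitive, with times adding.

**Lemma 4.**

(a) Take a relaxed trajectory of $M$ agents on $[0,t]$, and add $M$ agents with arbitrary initial states. The enlarged group satisfies $x(0)\to_t x'$ for some $x'$ in which the original agents have their given terminal states.

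(b) If $m=1$ and $N=3$, every relaxed trajectory satisfies $x(0)\to_t x(t)$.

*Proof.* By closedness and transitivity, we may assume that the given weights are constant. We use two operations.

First, every edge belongs to some spanning tree. Give it weight $\theta/\varepsilon$, give the other edges weight $c$, and use this tree for time $\varepsilon\to0$. This produces the impulse $e^{-\theta D\otimes F}$ in zero time, where $D$ is the Laplacian of the edge with unit weight. By the Lie product formula, we obtain the flow of any graph that contains a strong tree, whatever its other edges.

Second, add to such a graph some node-disjoint edges $j\to i$ of weight $\omega\to\infty$. The unit-weight Laplacian of these edges is idempotent, so Lemma 1(b) applies. In the limit, $y_i$ jumps to $y_j$ and stays equal to it, while all other coordinates obey their own equations. We say that $i$ is *tied* to $j$.

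(a) Assign an added agent $i'$ to each original agent $i$. To the given graph, add the edges $1\to i'$ for all $i$ and $i'\to i$ for $i\ge2$, each of weight $c$. They form a strong tree. Tie each $i'$ to $i$. Then $F(x_{i'}-x_i)=0$, so the new edges do not affect the original agents.

(b) The trajectory is analytic. Hence $[0,t]$ splits into finitely many intervals inside each of which, after relabeling, $y_1\ge y_3\ge y_2$, with either $y_1\equiv y_2$ or $y_1>y_2$. In the first case the coupling vanishes and any tree will do.

In the second case it suffices to treat a compact subinterval. There $y_3=\theta y_1+(1-\theta)y_2$ with $\theta(\cdot)\in[0,1]$ continuous. The inputs of agents 1 and 2 equal those produced by edges $2\to1$ and $1\to2$ of weights $a_{12}+a_{13}(1-\theta)$ and $a_{21}+a_{23}\theta$.

Use these two edges, add the path $2\to3\to1$ with weights $c$, and tie 3 to 1. Agents 1 and 2 move as prescribed, and $\dot z_3=A_{22}z_3+A_{21}y_1$. Using the path $1\to3\to2$ and tying 3 to 2 gives the same equations with $y_2$ in place of $y_1$ in the last one. Rapid alternation with time fractions $\theta$ and $1-\theta$ reproduces $z_3$ in the limit. A final edge impulse puts $y_3$ at the required point of $[y_2,y_1]$. ∎

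Say that a set $J$ of agents *surrounds* an agent $i\notin J$ if $x_i=0$ and $0$ is an interior point of $\operatorname{conv}\{y_j:j\in J\}$.

**Lemma 5.** If $J$ surrounds $i$, then the states of the agents in $J\cup\{i\}$ have a neighborhood from which $\xi=0$ is attained exactly, whatever the states of the other agents. The signals use a bounded number of switches, and only trees with all weights equal to $c$.

*Proof.* Join $J$ by a fixed tree, and attach all other agents to it as leaves. Only the parent of $i$ will vary. For $t$ in a short interval $[0,\delta]$ and small vectors $u$, there are convex coefficients $\theta_j(t,u)$, continuous in $(t,u)$, with $\sum_{j\in J}\theta_jy_j(t)=u$. With weights $c\theta_j$, agent $i$ would obey
$$\dot x_i=(A-cF)x_i+cF\binom{u}{0}.$$
This system is controllable. Choose continuous inputs $u_p$, linear in $p$, that steer $0$ to $p$ in time $\delta$. They are small enough for $\|p\|\le\rho$, with some $\rho>0$.

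Divide $[0,\delta]$ into $k$ equal parts. In each part, make $j$ the parent of $i$ for the fraction $\theta_j(t,u_p(t))$, evaluated at its left endpoint. The resulting terminal state $\psi(p)$ is continuous in $p$ and tends uniformly to $p$ as $k\to\infty$. For a fixed large $k$ and all nearby initial states, $\|\psi(p)-p\|\le\rho$ on $\rho U$. Brouwer's theorem, applied to $p\mapsto p-\psi(p)$, gives a zero of $\psi$. At time $\delta$, switch to a tree rooted at $i$ and use (3). ∎

Let $\mathcal O$ be the open cone generated by these neighborhoods. Let $\mathcal O^*$ be the set of states from which a relaxed trajectory reaches $\mathcal O$. It is also an open cone.

**Lemma 6.** Suppose that, for some group size, every $x$ with $d(x)>0$ has the following two properties:

- (R1) $x\to_t x'$ for some $t$ and $x'$ with $d(x')>2\|e^{At}\|\,d(x)$.
- (R2) $x\to_t x'$ for some $t$ and $x'\in\mathcal O$.

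Then the conclusion of Theorem 1(i) holds for this size and all larger ones.

*Proof.* The strict inequality in (R1) is realized by an actual signal. It depends only on the differences $x_i-x_1$, up to scale, and persists when they are perturbed. By compactness, finitely many signals realize it for all $x$.

These signals satisfy $\|x_1'-e^{At}x_1\|\le Cd(x)$. Since $\|e^{At}\|\ge1$, the ratio $q(x)=\|x_1\|/d(x)$ obeys
$$q(x')\le\tfrac12\big(q(x)+C\big).$$
After $O(\ln(2+q(x(0))))$ repetitions, $q\le C+1$. The set $\{d=1,\ q\le C+1\}$ is compact. By (R2) and Lemma 5, finitely many further trees and a bounded number of switches lead from it to $\xi=0$.

In a larger group, apply this to a subgroup containing a pair at distance $d(x(0))$, and attach the remaining agents as leaves of weight $c$. There are finitely many subgroups. ∎

### D. Amplifying the Disagreement

We use the estimate
$$\|e^{At}\|\le C(1+t)^{n-1}e^{\gamma t}. \tag{7}$$
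Also, if $\Pi_+h\ne0$, then $\|e^{At}h\|^{-1}$ grows at most polynomially. The deviation of a following agent is therefore $o(\|e^{At}h\|)$.

**Lemma 7.** For $h(0)\ne0$, the vectors $h(1)$ obtained from $\dot h=(A-\theta(t)F)h$, with piecewise constant $\theta\ge0$, span $\mathbf R^n$.

*Proof.* Let $V$ be the span of the vectors $e^{-A}h(1)$. Short pulses show that $V$ contains $e^{-\theta_kF(t_k)}\cdots e^{-\theta_1F(t_1)}h(0)$ for $0<t_1<\dots<t_k<1$ and $\theta_j\ge0$. Differentiating in the $\theta_j$ gives $F(t_k)\cdots F(t_1)h(0)\in V$. By analyticity this holds for all real $t_j$. Together with $h(0)$, these vectors span a nonzero subspace invariant under every $F(t)$. ∎

Thus, if $x_1\neq x_2$, agent 1 can listen to agent 2 so that their difference $h$ is no longer annihilated by a given dominant left eigenvector. We may then assume
$$\Pi_+h\neq0,\qquad \inf_{t\ge0}e^{-\gamma t}\|e^{At}h\|>0. \tag{8}$$

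**Lemma 8.** If $m=1$ and $g$ takes a negative value, then (R1) and (R2) hold for $N=3$.

*Proof.* By Lemma 4(b), we may use relaxed trajectories. Write $F=\mu bb^T$ and $y_i=b^Tx_i$, where $b$ is the first unit vector.

*Step 1: a negative response.* Let $\chi(t)=b^Te^{(A-\lambda F)t}b$ and $\nu=\lambda\mu-A_{11}$. Then $\dot\chi=-\nu\chi+g*\chi$ and $\chi(0)=1$, where $*$ denotes convolution. With $E(t)=\nu e^{-\nu t}$, the Neumann series gives
$$\nu^2\chi=\nu E+E*g*E+O(1/\nu)$$
on bounded intervals. Hence $\nu^2\chi(t)\to g(t)$ for $t>0$ as $\lambda\to\infty$. Fix $\lambda>0$ and $s_0>0$ with $\chi(s_0)<0$.

*Step 2: overtaking.* Let agents 1 and 2 be free, with $h=x_1-x_2$ and $\Pi_+h\ne0$. We claim that agent 3 can make $y_1$ lie strictly between $y_2$ and $y_3$ at some time.

First suppose $x_3(0)=x_1(0)$, with any $h(0)\ne0$. The analytic function $\eta=y_1-y_2$ is not identically zero, by observability. There are $0<s<t$ with
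$$\chi(t-s)\,\eta(s)\,\eta(t)<0.$$
Indeed, if $\eta$ changes sign, take $s$ and $t$ close together on opposite sides of a sign change. Otherwise take $t-s=s_0$, avoiding the zeros of $\eta$.

Use $a_{32}=\theta$ and $a_{31}=\lambda-\theta$, where $\theta=\lambda$ on a short interval around $s$ and $\theta=0$ elsewhere. Then
$$y_3(t)-y_1(t)=-\mu\int_0^t\chi(t-\tau)\theta(\tau)\eta(\tau)\,d\tau$$
has the sign of $\eta(t)$, as required.

In general, let agent 3 first follow agent 1. Along a sequence of times, $(h,x_3-x_1)/\|h\|$ converges to some $(\hat h,0)$. The weights that work for this limit also work at a sufficiently late time of the sequence.

*Step 3: one cycle.* Put $\bar x=(x_1+x_2)/2$. Let agent 3 overtake agent 1, then overtake agent 2, and then follow $\bar x$ until a time $H$ at which $\|x_3-\bar x\|<\|h\|$.

Each of agents 1 and 2 now has an interval on which its output lies strictly between the other two. On that interval, nonnegative weights can give it any small continuous input $bu(t)$, of either sign. Since $(A,b)$ is controllable, $x_1(H)$ and $x_2(H)$ can be displaced independently by any small vectors. Keep the weights of agent 3 unchanged. All the strict inequalities persist for small inputs and nearby initial states. Hence, for some $\varepsilon>0$ and all nearby initial states, we can achieve
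$$\bar x(H)=e^{AH}\bar x(0),\quad h(H)=(1+\varepsilon)e^{AH}h(0),\quad \|x_3(H)-\bar x(H)\|\le\|h(H)\|. \tag{9}$$

*Step 4: iteration.* Start with a difference $h_0$ satisfying (8). Let agent 3 follow $\bar x$ until $\|x_3-\bar x\|\le\|h\|$. The closure $Z$ of $\{e^{At}h_0/\|e^{At}h_0\|:t\ge0\}$ is compact, and $\Pi_+$ vanishes nowhere on it. By (9), the normalized pair $(h,x_3-\bar x)/\|h\|$ returns to $Z\times U$ after each cycle. Finitely many of the neighborhoods in Step 3 cover this set. We can therefore iterate with $H$ bounded above and $\varepsilon$ bounded below.

By (7)–(9), at the ends of the cycles $\|h(t)\|/\|e^{At}\|\to\infty$ and $\bar x(t)/\|h(t)\|\to0$. This proves (R1).

A subsequence of the normalized states converges to $(\hat h/2,-\hat h/2,\hat x_3)$ with $\hat h\in Z$. From this state, let agent 3 follow the midpoint, which is $0$. After normalizing again, a subsequence converges to $(p,-p,0)$ with $p\ne0$. After a short free motion $b^Tp\ne0$, so agents 1 and 2 surround agent 3. Since $\mathcal O^*$ is an open cone, going back through the two limits proves (R2). ∎

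**Lemma 9.** If $(A,F)$ is not monotone, then (R1) and (R2) hold for a group size that depends only on $(A,F)$.

*Proof. Step 1: reachable sets.* For a convex symmetric set $S$, let $\mathcal K_t(S)$ consist of all vectors $e^{-\gamma t}x_i(t)$ on relaxed trajectories with any finite number of agents, all starting in $S$. Placing networks side by side shows that
$$\mathcal K_{t+s}(S)=\mathcal K_s(\mathcal K_t(S)).$$
These sets are symmetric and convex. For convexity, note that for large $\lambda$ each agent satisfies $\dot x_i=(A-\lambda F)x_i+\lambda Fp_i(t)$, where $p_i$ is a convex combination of agent states, including its own. A new agent with input $\theta p_i+(1-\theta)p_j$ and the corresponding initial state has trajectory $\theta x_i+(1-\theta)x_j$.

Let agents starting at $\pm h$ listen to an agent at $0$. Lemma 7, convexity and compactness of the unit sphere give $\rho>0$ with
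$$\rho\|h\|\,U\subset\mathcal K_1([-h,h])\quad\text{for all }h. \tag{10}$$
Since $\|e^{(A-\gamma I)t}\|\ge1$, it follows that $\rho U\subset\mathcal K_t(U)$ for $t\ge1$.

*Step 2: the sets $\mathcal K_t(U)$ are not uniformly bounded.* Suppose they are, and let $\mathcal B$ be the closure of
$$\bigcup_{\tau\ge1}\ \bigcap_{t\ge\tau}\mathcal K_t(U).$$
It is compact, convex and symmetric, and it contains $\rho U$. Any finite subset of the union lies in one of the intersections. Hence $\mathcal K_s(\mathcal B)\subset\mathcal B$ for all $s$, by continuity.

In particular, $\mathcal B$ is invariant under $e^{(A-\gamma I)s}$. An edge impulse also gives $p'+e^{-\theta F}(p-p')\in\mathcal B$ for $p,p'\in\mathcal B$ and $\theta\ge0$. Let $p$ be a boundary point with a unique outer unit normal $\ell$. Differentiating at $\theta=0$ yields $\ell^TF(p'-p)\le0$ for all $p'\in\mathcal B$. Thus $F^T\ell$ is a multiple of $\ell$, and this supporting half-space constrains only one component $\Pi_\mu p'$. By Lemma 1(c), $\mathcal B$ is a box. Lemma 3 now contradicts the hypothesis.

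*Step 3: an amplifier.* Choose a unit vector $v$ in the real line or plane of a dominant eigenvector. Then $e^{AW}v=e^{\gamma W}v$ for arbitrarily large $W$. Let $q_0=0$, and let $q_1,\dots,q_{2n}$ be the coordinate vectors multiplied by $\pm3\sqrt n$. Their convex hull contains $3U$.

By Step 2 and two uses of (10), some $\mathcal K_H([-v,v])$ contains all the $q_k$. So there is a network of $M_0$ agents, starting at points $\vartheta_jv$ with $|\vartheta_j|\le1$, in which $2n+1$ designated agents end at $e^{\gamma H}q_k$. Call it the amplifier. Choose $\delta\in(0,1)$ such that every state with $2n+1$ agents within $2\delta$ of the respective $q_k$ belongs to $\mathcal O$. Put $M=M_0+2n$.

*Step 4: iteration.* Start $M$ agents at a non-consensus state, and arrange (8) for $h=x_1-x_2$. Keep agents 1 and 2 free, and let $n-1$ others follow agent 1. Relative to agent 2 and divided by $\|h\|$, these $n$ agents converge along a subsequence to one unit vector. By Lemma 7 and continuity, they can then listen to agent 2 so that their differences from it become linearly independent.

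Subtract the open-loop trajectory through an interior point of the resulting simplex. For some $s>0$ and $R\ge3\sqrt n$, and all large $W$, we then have:

(P$_s$) Some $2n$ agents, the *sources*, have norms at most $Rs$, and their convex hull contains $sU$. The other agents have norms at most $W^ns$.

Take $W$ with $e^{AW}v=e^{\gamma W}v$. Keep the sources free. For time $W$, let the other $M_0$ agents follow the convex combinations of sources that initially equal $s\vartheta_jv$. They arrive at
$$se^{\gamma W}\big(\vartheta_jv+O(W^ne^{-\sigma W})\big),$$
where $\sigma>0$ is a decay rate of $A-cF$. Now run the amplifier on them, and put $s'=se^{\gamma(W+H)}$.

For large $W$, the designated agents end within $\delta s'$ of $s'q_k$. By (7), all agents have norms at most $CRW^{n-1}s'$. The constants do not depend on $s$ or $W$. So for one fixed large $W$, (P$_s$) leads to (P$_{2s'}$), with the agents near $s'q_1,\dots,s'q_{2n}$ as the new sources.

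After $k$ repetitions the scale is $2^ke^{\gamma k(W+H)}s$. By (7), both $\|e^{At}\|$ and the subtracted trajectory become negligible relative to it. Thus $d(x(t))/\|e^{At}\|\to\infty$ at the ends of the repetitions, and the unshifted state eventually lies in $\mathcal O$.

Finally, in a non-consensus group of $2M$ agents, choose $M$ that are not all equal. Lemma 4(a) gives (R1) and (R2). ∎

### E. Proofs of the Theorems

*Proof of Theorem 1.* Part (i), apart from the value $N_0=3$, follows from Lemmas 6 and 9.

In case (ii), the spectral claim is in Lemma 3. Subtract $e^{At}x_j(0)$ and apply Lemmas 2 and 3 to get
$$\|x_i(t)-e^{At}x_j(0)\|\le\kappa e^{\gamma t}d(x(0)).$$
Applying $e^{-\gamma t}w^T$ to the difference and letting $t\to\infty$ gives (5).

Now assume (6), and subtract $e^{At}\xi$. After relabeling, $w^Tx_1>0>w^Tx_2$. We have $e^{(A-\gamma I)t}\to vw^T$, where $v$ is the dominant eigenvector with $w^Tv=1$. Keep agents 1 and 2 free. By following convex combinations of them, the other agents can make $e^{-\gamma t}x_i(t)$ converge to any prescribed small multiples of $v$.

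If $m=1$, send agent 3 to $0$. Observability gives $b^Tv\ne0$, so in the limit it is surrounded. In general, use $2n+3$ agents. Send one to $0$, $n$ to $\varepsilon v$ and $n$ to $-\varepsilon v$. By Lemma 7, the last $2n$ can be driven to a basis and its negative, which surround the agent at $0$. In both cases the initial state lies in $\mathcal O^*$. Lemmas 4 and 5 complete (ii), with $3$ or $4n+6$ agents respectively. Further agents are attached as leaves.

It remains to treat $m=1$ in (i) and (iii). If $g\ge0$, consider
$$\mathcal C=\{(y,z):\ y\ge0,\ A_{12}e^{A_{22}t}z\ge0\text{ for all }t\ge0\}.$$
This closed convex cone is preserved by the projections $\Pi_\mu$, by the flow of $\operatorname{diag}(A_{11},A_{22})$, and by the map $(y,z)\mapsto(A_{12}z,A_{21}y)$. Hence it is preserved by $e^{At}$. The subspaces $\mathcal C\cap-\mathcal C\ne\mathbf R^n$ and $\mathcal C-\mathcal C\ne\{0\}$ are invariant under $A$ and $F$. So $\mathcal C$ is proper and $(A,F)$ is monotone.

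If $g$ takes a negative value, Lemmas 6 and 8 give the conclusion of (i) for all $N\ge3$. This is incompatible with (5), so $(A,F)$ is not monotone. ∎

*Proof of Corollary 2.* There are $C>1$ and $\sigma>0$ such that $d(x(t))\le Ce^{-\sigma t}d(x(0))$ under each fixed tree of $\widehat{\mathcal G}$. If every total exit rate is below $\sigma/\ln C$, the law of large numbers gives almost sure exponential decay of the disagreement and of the inputs. The final value $\xi=\lim e^{-At}\Pi_+x_1(t)$ then exists and is linear in $x(0)$.

Fix a target and a signal that attains it, and let $i$ be the last root. With positive probability, the chain follows this signal with arbitrarily small timing errors and holds the last tree until a given time $S$. On that event,
$$\xi=e^{-AS}\Pi_+x_i(S)+e^{-AS}\mathsf M\big(x(S)-\mathbf 1\otimes x_i(S)\big).$$
By the Markov property, the random matrix $\mathsf M$, with range in $E_+$, has a conditional law that does not depend on $S$ or on the past. The first term is close to the target. The second tends to zero in conditional probability as $S\to\infty$. ∎

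*Proof of Theorem 2.* If $r$ is common to all topologies, then $\sum_ir_ix_i$ is an open-loop trajectory, and $\xi=\Pi_+\sum_ir_ix_i(0)$. Otherwise two constant signals give different values in (3) for some $x(0)$. This proves (i).

For (ii), let $r$ belong to topology 1, and label a second topology so that $\ell^T=r^TL^{(2)}\ne0$. Put $f(t)=\sum_i\ell_iKx_i(t)$ along the solution with topology 1 fixed, and exclude the hyperplane $f(0)=0$.

Alternate topologies 1 and 2 with durations $s_1,\varepsilon_1,\dots,s_k,\varepsilon_k$, where $k=\dim E_+$, and end with topology 1. By (3), $\xi$ is an entire function of the durations. At $\varepsilon=0$,
$$\frac{\partial\xi}{\partial\varepsilon_j}=-\alpha f(t_j)\,e^{-At_j}\Pi_+B,\qquad t_j=s_1+\dots+s_j.$$
Since $(A,B)$ is stabilizable, small times $t_j$ can be chosen so that these vectors span $E_+$. Their determinant is therefore a nonzero entire function of the durations. It cannot vanish on all of $(\tau_0,\tau_1)^{2k}$, and the inverse function theorem proves (ii). ∎

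## IV. ILLUSTRATIVE EXAMPLE

Consider agents $\ddot q_i=\varrho q_i+u_i$, so that
$$A=\begin{pmatrix}0&1\\ \varrho&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}.$$
The gain is a positive multiple of $(k,\,1)$, where $k=-P_{12}/P_{11}$. The first diagonal entry of (2) requires $k>\beta/2$. Conversely, any $P>0$ with $k>\beta/2$ satisfies (2) after multiplication by a small constant. Assumption 2 holds exactly when $k^2\ne\varrho$, and (4) gives
$$g(t)=(\varrho-k^2)e^{-kt}.$$

For double integrators ($\varrho=0$) and harmonic oscillators ($\varrho<0$), every such gain falls under Theorem 1(i). For instance, three double integrators at rest, not all at one position, can be made to converge to any prescribed uniform motion. Under each fixed topology used in the process, their final velocity would be zero. By Theorem 2, no dwell time keeps the final velocity at zero for almost any initial positions, once trees with different roots are allowed.

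For linearized inverted pendulums ($\varrho>0$), we have $\dim E_+=1$, and the gain decides. If $k<\sqrt\varrho$, then (5) bounds the whole final value for every group size and signal. If $k>\sqrt\varrho$, switching can assign it arbitrarily. Increasing $\beta$ lowers the dwell time required in [6], but every choice $\beta\ge2\sqrt\varrho$ forces the second case.

## V. CONCLUSIONS

For irreducibly coupled linear agents under the static design (2), monotonicity determines what can be said about the final consensus value without knowledge of the topologies and the switching. With it, exactly one coordinate admits a bound. Without it, switching among finitely many spanning trees can produce any final value in a large enough group, and three agents are enough for a single input. The proof gives no explicit bound on the weights, or on the group size for non-monotone agents with several inputs. These bounds, reducible couplings, and the size of the attainable set under a prescribed dwell time remain open.
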